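\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\e{\varepsilon}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\E{\mathbb{E}}
\def\hv{\mathit{hv}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Uniform Equivalence of Classical and Weighted Entropy
on Mixtures of Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single measure, a weighted (randomized) lossy code can be replaced by a partition without increasing the entropy. We ask by what factor the entropy must grow, in the worst case, if one partition is to serve all mixtures of $n$ given measures. For Shannon entropy the factor has order $\sqrt{\ln n/\ln\ln n}$. We find the asymptotic constant to within a factor $\sqrt2$, and exactly for coset codes on abelian groups of order at most $n$. For an entropy $\sum_i g(p_i)$, with $g$ continuous, concave and vanishing at $0$ and $1$, the factor is bounded in $n$ if and only if $g(t)=O(t)$ or $g(t)=O(g(t^2))$ as $t\to0$. For Tsallis entropy it grows polynomially if $0<\alpha<1$, is bounded if $\alpha>1$, and equals $2$ if $\alpha\ge2$ and $n\ge3$.
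\end{abstract}

\textbf{Keywords: } entropy, weighted entropy, mixture of measures, randomized coding, universal quantization

\section{Introduction}

Entropy measures the memory needed for lossy coding. A cover $\Q$ of the data space $X$ lists the sets of points that may share a code word, and a code is a partition $\P$ finer than $\Q$. Its cost on a source $\mu$ is
$$
h(\mu;\P)=-\sum_{P\in\P}\mu(P)\ln\mu(P).
$$
The minimization of this cost has been studied under the names of epsilon entropy (Posner \& Rodemich 1971) and minimum entropy set cover (Halperin \& Karp 2005, Cardinal et al.\ 2008).

\'Smieja \& Tabor (2012) introduced a weighted form of this entropy in order to study mixtures of measures. It describes a random code, which sends $x$ to a set $Q\ni x$ with probability $w_Q(x)$. The weighted entropy $\hv(\mu;w)$ is the entropy of the output. They proved that such a code can always be replaced by a partition of no larger entropy, and \'Smieja (2013) extended this to general entropy functions.

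The partition in these theorems is obtained by sorting the sets by their masses, so it changes with the coefficients of the mixture. However, a quantizer may have to be fixed before the coefficients are known, even if the lossless coder that follows it can adapt. The weighted code makes sense for all coefficients at once. \emph{Can one partition replace it for all mixtures of $n$ given measures?} For atomless measures and a finite cover this is possible without loss, by the theorem of Dvoretzky et al.\ (1951). We have not found the general question in the literature.

In this paper we determine the order of the loss for countable covers. Let $C(n)$ be the best constant for which $h(\mu;\P)\le C(n)\,\hv(\mu;w)$ can always be achieved on all mixtures of $n$ measures. Our main result (Theorem \ref{main}) is
$$
\Big(\frac1{\sqrt2}-o(1)\Big)\sqrt{\frac{\ln n}{\ln\ln n}}\ \le\ C(n)\ \le\ (1+o(1))\sqrt{\frac{\ln n}{\ln\ln n}}.
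$$
The upper bound does not depend on the space, the cover or the entropies of the components. For coset codes on abelian groups of order at most $n$, the lower bound is the exact asymptotics (Theorem \ref{group}).

The closest earlier result is the universal set cover theorem of Jia et al.\ (2005). On an $n$-point space it gives a partition finer than $\Q$ such that every $Q\in\Q$ meets $O(\sqrt{n\ln n})$ cells. Hence $h-\hv\le(\frac12+o(1))\ln n$ for all measures. Counting cells cannot give a better coefficient, because $\Omega(\sqrt n)$ cells may be necessary. Our method lowers $\frac12$ to $\frac13$, and to the optimal $\frac14$ for coset codes.

We also consider entropies $\sum_i g(p_i)$ with $g$ continuous and concave and $g(0)=g(1)=0$. The loss is bounded in $n$ in exactly two cases: $g(t)=O(t)$ and $g(t)=O(g(t^2))$ as $t\to0$ (Theorem \ref{char}). Tsallis entropies of order $\alpha>1$ fall under the first case. For $0<\alpha<1$ the loss is polynomial in $n$ (Theorem \ref{tsallis}).

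\section{Weighted codes and mixtures of measures}

Throughout, $(X,\Sigma)$ is a measurable space, $\Q\subset\Sigma$ is a countable cover with a fixed enumeration, and measures are probability measures. Partitions are countable and measurable. We write $\P\prec\Q$ if every cell of $\P$ lies in a member of $\Q$.

\begin{definition}
A \emph{weighted code} is a family $w=(w_Q)_{Q\in\Q}$ of measurable functions $w_Q\ge0$ such that $w_Q=0$ outside $Q$ and $\sum_Qw_Q=1$. Its output distribution on $\mu$ is $(\mu w)(Q):=\int w_Q\,d\mu$.
\end{definition}

The family $(w_Q\,d\mu)_Q$ is a division of $\mu$ in the sense of \'Smieja (2013). By the Radon--Nikodym theorem, every division has this form after a null set is discarded.

Let $g:[0,1]\to\mathbb R$ be continuous, concave and not identically zero, with $g(0)=g(1)=0$. For a probability vector $p$ put $G(p):=\sum_ig(p_i)$, and define
$$
h_g(\mu;\P):=\sum_{P\in\P}g(\mu(P)),\qquad \hv_g(\mu;w):=G(\mu w).
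$$
This is the general entropy function of \'Smieja (2013), normalized to vanish on point masses. His definition also allows an outer monotone function. Since ratios depend on that function, we fix it to be the identity. For Shannon entropy, $g(t)=-t\ln t$, we omit the subscript and write $H$ for $G$.

\begin{definition}
Let $C_g(n)$ be the infimum of the numbers $C$ with the following property. For every $X,\Q,w$ and all measures $\mu_1,\dots,\mu_n$, there is a partition $\P\prec\Q$ such that
\begin{equation}\label{goal}
h_g(\mu;\P)\le C\,\hv_g(\mu;w)
\end{equation}
for every mixture $\mu=\sum_sa_s\mu_s$, where $a_s\ge0$ and $\sum_sa_s=1$.
\end{definition}

The sequence $C_g(n)$ is nondecreasing, and \'Smieja's equivalence theorem gives $C_g(1)=1$. On an $n$-point space, every measure is a mixture of the $n$ point masses.

A \emph{selector} is a measurable map $\pi:X\to\Q$ with $x\in\pi(x)$. Its fibres form a partition finer than $\Q$. The \emph{maximal selector} sends $x$ to the first $Q$ that maximizes $w_Q(x)$.

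Concavity and nonnegativity of $g$ give, for $s\in[0,1]$ and $t\in(0,1)$,
\begin{equation}\label{conc}
g(s)\le\max\Big\{\frac st,\frac{1-s}{1-t}\Big\}\,g(t).
\end{equation}
In particular, $g(t)/t$ is nonincreasing and $g(s)\le2g(t)$ for $s\le t\le\frac12$. We also use the following consequence of Markov's inequality.

\begin{observation}\label{top}
Let $q=\mu w$, let $Q_0$ maximize $q$, and put $\e=1-q(Q_0)$. Then $q(Q)\le\frac12$ for $Q\ne Q_0$, and $\mu\{w_{Q_0}\le\frac12\}\le2\e$. In particular, the distribution $p$ of the maximal selector satisfies $1-p(Q_0)\le2\e$.
\end{observation}

Our asymptotic lower bounds all come from one construction.

\begin{example}\label{grid}
Let $X=\mathbb Z_m^D$ with $m\ge2$, and let $S_1,\dots,S_d$ be distinct $\ell$-element subsets of $\{1,\dots,D\}$. Let $\Q$ consist of the fibres of the projections $x\mapsto x|_{S_i}$, and put $w_Q=1/d$ on $Q$.

Take any $\P\prec\Q$. For each cell choose a fibre containing it, and call the index $i$ of this fibre the type of the points of the cell. Some type $j$ has at least $m^D/d$ points. Among them there is a set $T$ of $k=\lceil m^\ell/d\rceil$ points which agree outside $S_j$. These points lie in distinct cells, because two of them in one cell would also agree on $S_j$. So the uniform measure $\mu$ on $T$ has $h_g(\mu;\P)=k\,g(1/k)$.

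In particular, take $d,k\ge2$, $D=d$, $S_i=\{i\}$ and $m=dk$. This is a code on $(dk)^d$ points such that every $\P\prec\Q$ admits a measure $\mu$ with
\begin{equation}\label{line}
h_g(\mu;\P)=k\,g\Big(\frac1k\Big),\qquad
\hv_g(\mu;w)=(d-1)\,g\Big(\frac1d\Big)+k\,g\Big(\frac1{dk}\Big).
\end{equation}
For Shannon entropy these values are $\ln k$ and $\ln d+\frac1d\ln k$.
\end{example}

\section{Uniform equivalence for general entropy functions}

We first decide when the loss is independent of the number of components.

\begin{theo}\label{char}
For $g$ as in Section 2, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_nC_g(n)<\infty$.
\item[(ii)] There is $C$ such that, for every weighted code, the partition given by the maximal selector satisfies (\ref{goal}) for all measures $\mu$.
\item[(iii)] $g(t)=O(t)$ or $g(t)=O(g(t^2))$ as $t\to0$.
\end{enumerate}
\end{theo}

\begin{proof}
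Clearly (ii) implies (i).

\emph{(i) implies (iii).} Fix $C>\sup_nC_g(n)$ and consider the nondecreasing sequence $L(k)=k\,g(1/k)$. By (\ref{line}),
\begin{equation}\label{rec}
L(k)\le C\,L(d)+C\,L(dk)/d\qquad(d,k\ge2).
\end{equation}
If $L$ is bounded, then $g(t)=O(t)$. Otherwise fix an integer $b\ge4C^2$. For large $k$ we have $CL(b)\le L(k)/2$, so (\ref{rec}) with $d=b$ gives
$$
L(k)\le\frac{2C}bL(bk)\le\frac{L(bk)}{2C}.
$$
Now apply (\ref{rec}) with $(k,bk)$ in place of $(d,k)$. The first term on the right is at most $L(bk)/2$, hence $L(bk)\le2CL(bk^2)/k$. For $u=1/(bk)$ this gives
$$
g(u)\le2C\,g(bu^2)\le2Cb\,g(u^2).
$$
For every small $t$ there is such a $u$ in $[t/2,t]$. By (\ref{conc}), $g(t)\le2g(u)$ and $g(u^2)\le2g(t^2)$, so $g(t)\le8Cb\,g(t^2)$.

\emph{(iii) implies (ii).} We use the notation of Observation \ref{top}. If $\e=0$, then $G(p)=0$. If $0<\e\le\frac12$, then (\ref{conc}) gives $g(p(Q_0))\le2g(q(Q_0))$. If $\e>\frac12$, then all entries of $q$ are at most $\frac12$, so $G(q)\ge2g(\frac12)\ge g(p(Q_0))$. Thus $g(p(Q_0))\le2G(q)$ in every case, and it remains to bound
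$$
S:=\sum_{Q\ne Q_0}g(p(Q)).
$$

If $g(t)\le Mt$, then $S\le2M\e$, while $G(q)\ge2g(\frac12)\e$. This settles the first case.

In the second case we may assume $g(t)\le Mg(t^2)$ on all of $[0,1]$, since $g(t)\le g(t^2)/t$. Take $Q\ne Q_0$ with $t=p(Q)>0$. If $q(Q)\ge t^2$, then $g(t)\le2Mg(q(Q))$. If $q(Q)<t^2$, put
$$
v(R)=\int_{\{\pi=Q\}}w_R\,d\mu\qquad(R\in\Q),
$$
where $\pi$ is the maximal selector. Then $v\le q$, $\sum_Rv(R)=t$, and $v(R)\le v(Q)<t^2$. In particular $v(Q_0)\le t/2$. Therefore
$$
2G(q)\ge\sum_{R\ne Q_0}g(v(R))\ge\frac t2\cdot\frac{g(t^2)}{t^2}\ge\frac{g(t)}{2Mt},
$$
that is, $g(p(Q))\le4Mp(Q)G(q)$. Summing over $Q$ gives $S\le6MG(q)$.
\end{proof}

The function $g(t)=1/(2-\ln t)-t/2$ satisfies the second condition in (iii) but not the first. Shannon entropy satisfies neither.

\section{Shannon entropy of a mixture with unknown coefficients}

For a measurable map $B$ from $X$ to a countable set, let $H_\mu(B)$ be the entropy of its distribution under $\mu$. We pass from the weighted code to a random selector, and then from the random selector to a fixed one.

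Let $(\xi_Q)_{Q\in\Q}$ be independent exponential variables of mean $1$. Let $A(x)$ be the first $Q$ that minimizes $\xi_Q/w_Q(x)$ among the sets with $w_Q(x)>0$. If there is no minimizer, use the maximal selector; for each $x$ this has probability zero. For fixed $x$ we have $\Pr(A(x)=Q)=w_Q(x)$, and the minimum is exponential of mean $1$ and independent of $A(x)$. Put
$$
U(\mu):=\E\,H_\mu(A).
$$
By concavity of entropy, $U(\mu)\le\hv(\mu;w)$, and both sides are concave in $\mu$, also for countable mixtures.

The selector $A$ is the discrete Poisson functional representation of Li \& El Gamal (2018). The next proposition is a variant of their strong functional representation lemma, and we follow their argument.

\begin{prop}\label{clock}
Let $b\ge1$ and $0<\eta\le1$. If $w_Q\le1/b$ holds $\mu$-almost everywhere for every $Q$, then $\hv(\mu;w)\ge\ln b$ and
$$
U(\mu)\le(1+\eta)\big(\hv(\mu;w)-\ln b\big)+\ln(4+4/\eta).
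$$
\end{prop}

\begin{proof}
All entries of $q=\mu w$ are at most $1/b$, which gives the first claim. Order the sets with $q(Q)>0$ by increasing $\xi_Q/q(Q)$, and let $N(Q)$ be the position of $Q$. Almost surely there are no ties and all positions are finite, since $\sum_R\Pr(\xi_R\le tq(R))\le t$.

Given $A(x)=Q$, the variable $\xi_Q$ has mean $w_Q(x)$. Given also $\xi_Q$, every other $\xi_R$ is an exponential variable conditioned to exceed a threshold. So $R$ precedes $Q$ with conditional probability at most $q(R)\xi_Q/q(Q)$. For $\mu$-almost every $x$ we get
$$
\E[N(Q)\mid A(x)=Q]\le1+\frac{w_Q(x)}{q(Q)}\le\frac2{b\,q(Q)}.
$$
By Jensen's inequality, $\E\int\ln N(A(x))\,d\mu\le H(q)-\ln b+\ln2$. Finally, $\sum_{N\ge1}N^{-1-\eta}\le1+1/\eta$, so Gibbs' inequality gives
$$
H_\mu(A)\le(1+\eta)\int\ln N(A(x))\,d\mu+\ln(1+1/\eta).
$$
Taking expectations completes the proof.
\end{proof}

The next proposition is the main step. We attach to each selector a penalty at every point, which controls its entropy on all mixtures and on their conditional measures. Then we glue independent selectors so that the penalty is small everywhere. The mean penalty is bounded by a telescoping sum of conditional informations, a device familiar from correlation rounding (Raghavendra \& Tan 2012) and analogous to region growing (Awerbuch \& Peleg 1990).

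\begin{prop}\label{key}
Let $\mu_1,\dots,\mu_n$ be measures, let $r\ge1$ be an integer and let $0<\eta\le1$. There is a selector $\pi$ such that every mixture $\mu=\sum_sa_s\mu_s$ satisfies
$$
H_\mu(\pi)\le\frac{r-1}2\,U(\mu)+(1+\eta)\Big(\frac{\ln n}r+\sum_sa_sU(\mu_s)\Big)+1+\ln\frac{2\ln n+3}\eta.
$$
\end{prop}

\begin{proof}
\emph{The penalty.} Put $\nu=\frac1n\sum_s\mu_s$, and let $A_1,A_2,\dots$ be independent copies of $A$. For a tuple $F$ of selectors and a selector $B$, define
$$
I(x;F)=-\ln\nu\{y:F(y)=F(x)\},\qquad I(x;B\mid F)=I(x;(F,B))-I(x;F).
$$
The second quantity is nonnegative. We set it to zero on the $\nu$-null set where $I(x;(F,B))=\infty$. For a fixed selector $B$ let
$$
\lambda_B(x)=\frac1r\sum_{k=0}^{r-1}\E\,I(x;B\mid A_1,\dots,A_k).
$$
For every measure $\rho\ll\nu$, subadditivity and Gibbs' inequality give
\begin{align*}
H_\rho(B)&\le\sum_{i\le k}H_\rho(A_i)+H_\rho(B\mid A_1,\dots,A_k)\\
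&\le\sum_{i\le k}H_\rho(A_i)+\int I(x;B\mid A_1,\dots,A_k)\,d\rho.
\end{align*}
Take expectations and average over $k=0,\dots,r-1$. For every $B$ and every $\rho\ll\nu$ we obtain
\begin{equation}\label{pen}
H_\rho(B)\le\frac{r-1}2\,U(\rho)+\int\lambda_B\,d\rho.
\end{equation}

\emph{The mean penalty.} Let $\lambda(x)$ be the expectation of $\lambda_B(x)$ when $B$ is another independent copy of $A$. In the $k$-th summand we may replace $B$ by $A_{k+1}$. The sum then telescopes, so for $\nu$-almost every $x$
$$
\lambda(x)=\frac1r\,\E\,I(x;A_1,\dots,A_r).
$$
Since $\nu\ge\mu_s/n$, we have $\int I(x;F)\,d\mu_s\le\ln n+H_{\mu_s}(F)$. By subadditivity,
\begin{equation}\label{mean}
\int\lambda\,d\mu_s\le\frac{\ln n}r+U(\mu_s).
\end{equation}

\emph{Gluing.} Let $B_1,B_2,\dots$ be independent copies of $A$, and put
$$
\tau(x)=\min\{t\ge1:\lambda_{B_t}(x)\le(1+\eta)\lambda(x)\}.
$$
Markov's inequality gives $\Pr(\tau(x)>t)\le(1+\eta)^{-t}$, also when $\lambda(x)$ is $0$ or $\infty$. For $t_0=\lceil\ln n/\ln(1+\eta)\rceil$ it follows that
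$$
\E\sum_s\int(\tau-t_0)_+\,d\mu_s\le n\sum_{t\ge t_0}(1+\eta)^{-t}\le\frac2\eta.
$$
Fix a realization of $(B_t)$ for which the sum over $s$ is at most $2/\eta$. As $\ln(1+\eta)\ge\eta/2$, every mixture $\mu$ satisfies $\int\tau\,d\mu\le(2\ln n+3)/\eta$. A positive integer variable of mean $m$ has entropy at most $1+\ln m$, so
\begin{equation}\label{index}
H_\mu(\tau)\le1+\ln\frac{2\ln n+3}\eta.
\end{equation}

Define $\pi(x)=B_{\tau(x)}(x)$, and use $B_1$ on the $\nu$-null set $\{\tau=\infty\}$. Given a mixture $\mu$, let $\rho_t$ be $\mu$ conditioned on $\{\tau=t\}$, whenever this event has positive measure. Apply (\ref{pen}) to each pair $B_t,\rho_t$. By the definition of $\tau$ and the concavity of $U$,
\begin{align*}
H_\mu(\pi)&\le H_\mu(\tau)+\sum_t\mu\{\tau=t\}H_{\rho_t}(B_t)\\
&\le H_\mu(\tau)+\frac{r-1}2\,U(\mu)+(1+\eta)\int\lambda\,d\mu.
\end{align*}
Inserting (\ref{mean}) and (\ref{index}) gives the claim.
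\end{proof}

We can now prove the main result. Write $\Lambda_n=\sqrt{\ln n/\ln\ln n}$.

\begin{theo}\label{main}
For Shannon entropy, as $n\to\infty$,
$$
\big(1/\sqrt2-o(1)\big)\Lambda_n\le C(n)\le(1+o(1))\Lambda_n.
$$
\end{theo}

\begin{proof}
\emph{Lower bound.} Use (\ref{line}) with $d=\lceil\sqrt2\Lambda_n\rceil$ and $k=\lfloor n^{1/d}/d\rfloor$. The space has at most $n$ points, $\ln k\sim(\ln n)/d$ and $\ln d\sim\frac12\ln\ln n$. Hence every $\P\prec\Q$ admits a measure with
$$
\frac{\hv(\mu;w)}{h(\mu;\P)}=\frac1d+\frac{\ln d}{\ln k}\sim\frac1d+\frac d{2\Lambda_n^2}\sim\frac{\sqrt2}{\Lambda_n}.
$$

\emph{Upper bound.} Fix $\eta\in(0,1]$, and let $n$ be so large that $b:=\Lambda_n\ge2$. Put
$$
X_1=\{x:w_Q(x)\le1/b\text{ for all }Q\},\qquad X_0=X\setminus X_1.
$$
Write $\mu^i$ for $\mu$ conditioned on $X_i$. Parts of measure zero are omitted below.

On $X_0$ let $\pi$ be the maximal selector. Its distribution $p^0$ under $\mu^0$ satisfies $p^0\le bq^0$, where $q^0=\mu^0w$. By Gibbs' inequality,
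\begin{equation}\label{easy}
H_{\mu^0}(\pi)\le-\sum_Qp^0(Q)\ln q^0(Q)\le b\,\hv(\mu^0;w).
\end{equation}

On $X_1$ let $\pi$ be the selector of Proposition \ref{key} for the measures $\mu_s^1$ and $r=\lceil2b\rceil$. (If all $\mu_s(X_1)$ vanish, any selector will do.) If $\mu$ is a mixture of the $\mu_s$, then $\mu^1$ is a mixture of the $\mu_s^1$. By concavity of $U$,
$$
H_{\mu^1}(\pi)\le(b+2)\,U(\mu^1)+(1+\eta)\frac{\ln n}{2b}+O_\eta(\ln\ln n).
$$
Apply Proposition \ref{clock} and put $z=\hv(\mu^1;w)-\ln b\ge0$. We have $(\ln n)/(2b)\sim b\ln b$ and $b+\ln\ln n=o(b\ln b)$. Therefore
\begin{align}
H_{\mu^1}(\pi)&\le(1+\eta)(b+2)z+(1+\eta+o(1))\,b\ln b\notag\\
&\le(1+\eta+o(1))\,b\,\hv(\mu^1;w),\label{hard}
\end{align}
where $o(1)$ depends only on $n$ and $\eta$.

It remains to join the two parts. Let $\theta=\mu(X_1)$, and let $h_2$ be the binary entropy function. We claim that $h_2(\theta)\le2\hv(\mu;w)$. Observation \ref{top} gives $\theta\le2\e$. If $\e\le\frac12$, then (\ref{conc}) applied to $h_2$ gives $h_2(\theta)\le2h_2(\e)\le2\hv(\mu;w)$. If $\e>\frac12$, then $\hv(\mu;w)\ge\ln2$. This proves the claim.

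By (\ref{easy}), (\ref{hard}) and the concavity of $\hv$,
\begin{align*}
H_\mu(\pi)&\le h_2(\theta)+(1-\theta)H_{\mu^0}(\pi)+\theta H_{\mu^1}(\pi)\\
&\le\big(2+(1+\eta+o(1))\Lambda_n\big)\hv(\mu;w).
\end{align*}
As $\eta$ was arbitrary, the proof is complete.
\end{proof}

Proposition \ref{key} also bounds the additive loss.

\begin{theo}\label{add}
Let $n\ge3$. For every weighted code on at most $n$ points there is $\P\prec\Q$ such that, for all measures $\mu$,
$$
h(\mu;\P)\le\hv(\mu;w)+\tfrac13\ln n+2\ln\ln n+O(1).
$$
For some such codes a loss of $\frac14\ln n-O(1)$ is unavoidable.
\end{theo}

\begin{proof}
Apply Proposition \ref{key} to the point masses, on which $U$ vanishes, with $r=3$ and $\eta=1/\ln n$. Then use $U\le\hv$. For the lower bound take $d=2$ and $k=\lfloor\sqrt n/2\rfloor$ in (\ref{line}).
\end{proof}

\section{Sharp constants for codes on groups}

Let $X$ be a finite abelian group. Let $\P_1,\dots,\P_d$ be its partitions into cosets of $d$ distinct subgroups, with quotient maps $\varphi_i$, and let $a=(a_i)$ be a probability vector. The \emph{coset code} on the cover $\bigcup_i\P_i$ is given by $w_Q=a_i$ on $Q\in\P_i$. It represents the formal convex combination $\sum_ia_i\P_i$, and
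$$
\hv(\mu;w)=H(a)+V(\mu),\qquad V(\mu):=\sum_ia_i\,h(\mu;\P_i).
$$

We need the entropy form of the discrete Brascamp--Lieb inequality (see Christ et al.\ 2013). For completeness we prove it by the standard doubling argument (compare Geng \& Nair 2014).

\begin{prop}\label{BL}
Let $\psi_1,\dots,\psi_d$ be homomorphisms defined on a finite abelian group $\Gamma$, and let $\sigma\ge0$. If $\sum_ia_i\ln|\psi_iF|\ge\sigma\ln|F|$ for every subgroup $F$, then $\sum_ia_iH(\psi_iY)\ge\sigma H(Y)$ for every random element $Y$ of $\Gamma$.
\end{prop}

\begin{proof}
Let $Y$ maximize $\Phi(Y)=\sigma H(Y)-\sum_ia_iH(\psi_iY)$. After a translation, $\Pr(Y=0)>0$. Let $Z=Y+Y'$, where $Y'$ is an independent copy of $Y$. Then
$$
2H(Y)=H(Z)+H(Y\mid Z),\qquad 2H(\psi_iY)\ge H(\psi_iZ)+H(\psi_iY\mid Z).
$$
So $2\Phi(Y)$ is at most $\Phi(Z)$ plus an average of values of $\Phi$, and $Z$ is also a maximizer. Repeated doubling converges to the uniform distribution on a subgroup, where $\Phi\le0$.
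\end{proof}

\begin{prop}\label{HN}
For every real $r>0$ there is an index $j$ such that, for all measures $\mu$ on $X$,
$$
h(\mu;\P_j)\le rV(\mu)+\frac{\ln|X|}{4r}.
$$
\end{prop}

\begin{proof}
For a subgroup $F$ put $v(F)=\sum_ia_i\ln|\varphi_iF|$. We build a filtration $0=F_0\subset\dots\subset F_m=X$ of Harder--Narasimhan type. Choose $F_l$ to minimize
$$
\frac{v(F)-v(F_{l-1})}{\ln|F/F_{l-1}|}
$$
over subgroups $F\supsetneq F_{l-1}$, and let $\sigma_l\ge0$ be the minimum. Testing with $F=F_{l+1}$ shows that $\sigma_l\le\sigma_{l+1}$.

Let $Y$ have distribution $\mu$, and put $e_l=H(Y+F_{l-1}\mid Y+F_l)$. The chain rule, followed by further conditioning, gives
$$
H(\varphi_iY)\ge\sum_lH(\varphi_iY+\varphi_iF_{l-1}\mid Y+F_l).
$$
Given $Y+F_l$, the coset $Y+F_{l-1}$ ranges over a translate of $F_l/F_{l-1}$. By the choice of $\sigma_l$, the induced maps $F_l/F_{l-1}\to\varphi_iF_l/\varphi_iF_{l-1}$ satisfy the assumption of Proposition \ref{BL} with $\sigma=\sigma_l$. Hence
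\begin{equation}\label{slopes}
V(\mu)\ge\sum_l\sigma_le_l.
\end{equation}

For $t\ge0$ let $F(t)$ be the last $F_l$ with $\sigma_l\le t$, or $0$ if there is none. For every $j$,
$$
H(\varphi_jY)\le H(Y+F(t))+\ln|\varphi_jF(t)|=\sum_{l:\,\sigma_l>t}e_l+\ln|\varphi_jF(t)|.
$$
Average over $t\in[0,1/r]$. By (\ref{slopes}) we get $H(\varphi_jY)\le rV(\mu)+c_j$, where $c_j=r\int_0^{1/r}\ln|\varphi_jF(t)|\,dt$ does not depend on $\mu$. Finally,
$$
\sum_ja_jc_j=r\int_0^{1/r}v(F(t))\,dt=\sum_l\sigma_l(1-r\sigma_l)_+\ln|F_l/F_{l-1}|\le\frac{\ln|X|}{4r},
$$
so the smallest $c_j$ satisfies the required bound.
\end{proof}

\begin{theo}\label{group}
Consider Shannon entropy and coset codes on abelian groups of order at most $n$, with one partition serving all measures. The worst-case optimal multiplicative loss is $(1/\sqrt2+o(1))\Lambda_n$. The worst-case optimal additive loss is $\frac14\ln n+O(1)$.
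\end{theo}

\begin{proof}
The codes of Example \ref{grid} are coset codes, so the lower bounds were proved in Theorems \ref{main} and \ref{add}. Proposition \ref{HN} with $r=1$ gives the additive upper bound.

Now let $r>1$ solve $4r^2\ln r=\ln n$, so that $r\sim\Lambda_n/\sqrt2$. If some $a_j\ge1/r$, then $h(\mu;\P_j)\le rV(\mu)$ for all $\mu$. Otherwise $H(a)\ge\ln r$, and Proposition \ref{HN} gives an index $j$ with
$$
h(\mu;\P_j)\le r\,(V(\mu)+\ln r)\le r\,\hv(\mu;w)
$$
for all $\mu$.
\end{proof}

\section{Application to Tsallis entropy}

We return to arbitrary weighted codes. Let $C_\alpha(n)$ denote $C_g(n)$ for $g(t)=(t^\alpha-t)/(1-\alpha)$. Then $G(p)=(Z(p)-1)/(1-\alpha)$, where $Z(p)=\sum_ip_i^\alpha$.

\begin{theo}\label{tsallis}
If $\alpha>1$, then $C_\alpha(n)$ is bounded in $n$. If $\alpha\ge2$ and $n\ge3$, then $C_\alpha(n)=2$. If $0<\alpha<1$, there are positive constants $c_\alpha,c'_\alpha$ such that
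$$
c_\alpha\,n^{\alpha(1-\alpha)/16}\le C_\alpha(n)\le c'_\alpha\,n^{1-\alpha}.
$$
\end{theo}

\begin{proof}
For $\alpha>1$ we have $g(t)=O(t)$, so Theorem \ref{char} applies. Below, $q$, $Q_0$ and $\e$ are as in Observation \ref{top}, and $p$ is the distribution of the selector under $\mu$.

\emph{The case $\alpha\ge2$.} Use the maximal selector. If $\e\ge\frac12$, then $Z(q)\le\frac12$, so $1-Z(p)\le2(1-Z(q))$. If $\e<\frac12$, apply Clarkson's inequality $(x+y)^\alpha+(x-y)^\alpha\ge2(x^\alpha+y^\alpha)$ with $x=1-\e$ and $y=\e$. It gives
$$
1-Z(p)\le1-(1-2\e)^\alpha\le2\big(1-(1-\e)^\alpha-\e^\alpha\big)\le2(1-Z(q)).
$$

For the lower bound, cover $\{1,2,3\}$ by $\{1,2\}$ and $\{2,3\}$, and give both sets weight $\frac12$ at the point $2$. Every finer partition separates $2$ from one of the other points, say from $1$. For $\mu=(1-t)\delta_1+t\delta_2$, the ratio of the entropies is $G(1-t,t)/G(1-t/2,t/2)$, which tends to $2$ as $t\to0$.

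\emph{Upper bound for $\alpha<1$.} Define $X_0$, $X_1$, $\mu^1$ and $\theta$ as in the proof of Theorem \ref{main}, with $b=2$. Use the maximal selector on $X_0$. On $X_1$ we order the sets as \'Smieja (2013) does, but by a sum of the optimal coding distributions of Campbell (1965).

Put $q_s=\mu_s^1w$ whenever $\mu_s(X_1)>0$. Components with $Z(q_s)=\infty$ may be discarded, since every mixture charging them has infinite weighted entropy. The vector $z=\sum_sq_s^\alpha/Z(q_s)$ has total mass at most $n$. For $x\in X_1$ let $\pi(x)$ be the first set maximizing $z(Q)$ among $Q\ni x$.

Let $\beta=(1-\alpha)/\alpha$, $\mu^1=\sum_s\gamma_s\mu_s^1$ and $q^1=\mu^1w$. Let $p^1$ be the distribution of $\pi$ under $\mu^1$. The choice of $\pi$, the definition of $z$ and the concavity of $Z^{1/\alpha}$ give, in turn,
$$
\sum_Qp^1(Q)z(Q)^{-\beta}\le\sum_Qq^1(Q)z(Q)^{-\beta}\le\sum_s\gamma_sZ(q_s)^{1/\alpha}\le Z(q^1)^{1/\alpha}.
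$$
By H\"older's inequality, $Z(p^1)\le n^{1-\alpha}Z(q^1)$.

Let $Z'$ denote the sum $Z$ without the term of $Q_0$. Since $q^1(Q_0)\le\frac12$, we have $Z(q^1)\le2Z'(q^1)$. Also $p\le2q+\theta p^1$ and $\theta q^1\le q$. Hence
$$
Z(p)-1\le Z'(p)\le(2^\alpha+2n^{1-\alpha})Z'(q).
$$
On the other hand,
$$
Z(q)-1=\sum_Q\big(q(Q)^\alpha-q(Q)\big)\ge(1-2^{\alpha-1})Z'(q).
$$
Together these inequalities give the upper bound.

\emph{Lower bound for $\alpha<1$.} We may assume that $n$ is large. Let $D$ be the largest multiple of $8$ with $2^D\le n$, and put $d=\lfloor2^{(1-\alpha)D/16}\rfloor$. By Hoeffding's inequality for sampling without replacement, a random $D/2$-element subset of $\{1,\dots,D\}$ meets a given one in more than $3D/8$ elements with probability at most $e^{-D/16}$. So we can successively choose $D/2$-element sets $S_1,\dots,S_d$ with $|S_i\cap S_j|\le3D/8$ for $i\ne j$.

Use these sets in Example \ref{grid} with $m=2$. The set $T$ has $k\ge2^{D/2}/d$ points, and it meets at most $2^{3D/8}$ fibres of each projection other than the $j$-th. Since $d^2\le2^{(1-\alpha)D/8}$,
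$$
Z(\mu w)\le d^{-\alpha}\big(k^{1-\alpha}+d\,2^{3(1-\alpha)D/8}\big)\le2d^{-\alpha}k^{1-\alpha}.
$$
As $2d^{-\alpha}\le1$, it follows that $Z(\mu w)-1\le2d^{-\alpha}(k^{1-\alpha}-1)$. Thus $C_\alpha(n)\ge d^\alpha/2$, which has order $n^{\alpha(1-\alpha)/16}$.
\end{proof}

\section{Conclusion}

The classical and weighted forms of entropy agree for one measure, but they can differ by an unbounded factor when the coefficients of a mixture are unknown. We characterized the normalized concave entropies for which this factor stays bounded, and found its order of growth for Shannon entropy.

Some constants remain undetermined. For general codes, the constant in Theorem \ref{main} lies between $1/\sqrt2$ and $1$, and the additive coefficient lies between $\frac14$ and $\frac13$. The lower values are correct for coset codes, but our proof of this uses the group structure. The exact exponent for Tsallis entropy of order $\alpha<1$ and the exact constant for $1<\alpha<2$ are also left open.

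\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}

\item Awerbuch, B. \& Peleg, D. (1990), `Sparse partitions', \emph{Proc.\ 31st IEEE Symposium on Foundations of Computer Science}, 503--513.

\item Campbell, L. L. (1965), `A coding theorem and R\'enyi's entropy', \emph{Information and Control} \textbf{8}, 423--429.

\item Cardinal, J., Fiorini, S. \& Joret, G. (2008), `Tight results on minimum entropy set cover', \emph{Algorithmica} \textbf{51}, 49--60.

\item Christ, M., Demmel, J., Knight, N., Scanlon, T. \& Yelick, K. (2013), `Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1', arXiv:1308.0068.

\item Dvoretzky, A., Wald, A. \& Wolfowitz, J. (1951), `Elimination of randomization in certain statistical decision procedures and zero-sum two-person games', \emph{Annals of Mathematical Statistics} \textbf{22}, 1--21.

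\item Geng, Y. \& Nair, C. (2014), `The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages', \emph{IEEE Transactions on Information Theory} \textbf{60}, 2087--2104.

\item Halperin, E. \& Karp, R. M. (2005), `The minimum-entropy set cover problem', \emph{Theoretical Computer Science} \textbf{348}, 240--250.

\item Jia, L., Lin, G., Noubir, G., Rajaraman, R. \& Sundaram, R. (2005), `Universal approximations for TSP, Steiner tree, and set cover', \emph{Proc.\ 37th ACM Symposium on Theory of Computing}, 386--395.

\item Li, C. T. \& El Gamal, A. (2018), `Strong functional representation lemma and applications to coding theorems', \emph{IEEE Transactions on Information Theory} \textbf{64}, 6967--6978.

\item Posner, E. C. \& Rodemich, E. R. (1971), `Epsilon entropy and data compression', \emph{Annals of Mathematical Statistics} \textbf{42}, 2079--2125.

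\item Raghavendra, P. \& Tan, N. (2012), `Approximating CSPs with global cardinality constraints using SDP hierarchies', \emph{Proc.\ 23rd ACM--SIAM Symposium on Discrete Algorithms}, 373--387.

\item \'Smieja, M. (2013), `Weighted approach to general entropy function', arXiv preprint.

\item \'Smieja, M. \& Tabor, J. (2012), `Entropy of the mixture of sources and entropy dimension', \emph{IEEE Transactions on Information Theory} \textbf{58}, 2719--2728.

\end{list}

\end{document}
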